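# Level accuracy and optimal polynomial order in the Bernstein test for the equality of two copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cramér–von Mises test of Lyu and Belalia for the equality of two copulas is studied beyond its limit distribution. For a total sample size $n$ and a common Bernstein order $m$ between $\sqrt n$ and the sample sizes, the level error of the multiplier bootstrap is shown to be $O\{n^{\eta}(1/m+\sqrt m/n)\}$ for every $\eta>0$. The bound holds in any fixed dimension, uniformly in the nominal level and the number of replicates, and without continuity of the partial derivatives. Two examples show that both terms are needed. The best order is therefore $n^{2/3}$, which gives the error $n^{-2/3+\eta}$ and lies outside the range for which the test had been justified.

**Keywords:** Empirical Bernstein copula, multiplier bootstrap, rate of convergence, second-order accuracy

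## 1 Introduction

Whether two populations share a dependence structure, regardless of their margins, is a question about their copulas. Rémillard and Scaillet (2009) tested this hypothesis with a Cramér–von Mises distance between empirical copulas, calibrated by a multiplier bootstrap. Later proposals include the randomization test of Seo (2021), the smooth test of Ngounou Bakam and Pommeret (2024) and the pattern-based tests of Baringhaus and Grübel (2026).

Lyu and Belalia (2023), hereafter LB, used the empirical Bernstein copula of Sancetta and Satchell (2004) instead. They obtained the null limits of three statistics, and a strong approximation whose rate in dimension $d$ is $n^{-1/(4d-2)}$ up to logarithms. They also justified a multiplier bootstrap for twice differentiable copulas and polynomial orders $n^\alpha$ with $3/4<\alpha<1$. This range excludes the empirical beta copula (Segers et al., 2017) and the linear order used in their simulations. The choice of the order was left open.

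The related theory is also of first order. Kojadinovic and Yi (2023) proved the consistency of resampling schemes for smooth empirical copulas, and Bücher et al. (2014) treated the empirical copula when the derivatives are continuous only almost everywhere. The linearization of Kojadinovic (2022) has a remainder bound no smaller than $n^{-1/4}$. Rates of order $1/n$ are known for degenerate von Mises statistics (Götze, 1979; Bentkus and Götze, 1999), but those results cover neither the rank statistic considered here nor estimated derivatives.

The goal of this paper is to determine the accuracy of the first test of LB, with their statistic and their bootstrap unchanged. Under weaker conditions on the copula, a common order $m\asymp n^\alpha$ gives a level error with exponent $\min(\alpha,1-\alpha/2)$. This exponent is sharp for every $\alpha\in(1/2,1]$. To our knowledge, no rate was previously available for the level of this test.

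Several ideas in the proofs are borrowed. The treatment of characteristic functions follows the symmetrization method of Götze (1979), and the cancellation of odd terms is familiar from symmetric bootstrap regions (Hall, 1992). Lemma 1(ii) is a moment version of an inequality of Bousquet et al. (2020), who built on Feldman and Vondrák (2019), and it has the same proof. One lower bound uses exchangeable pairs (Stein, 1986) and a coupling of permutations as in Bolthausen (1984). The new ingredients are second-order expansions of the rank statistic and of the bootstrap covariance.

Section 2 gives the approximation of the null distribution, and Section 3 treats the multiplier bootstrap. Section 4 contains the lower bounds and the choice of the order. Section 5 concludes, and the proofs are collected in the Appendix.

## 2 Testing procedure

Two independent random samples of sizes $n_1,n_2$ are drawn from distributions on $\mathbb R^d$ with continuous margins and copulas $C,D$. The dimension $d\ge2$ is fixed, and the null hypothesis is $\mathscr H_0:C=D$. Put $n=n_1+n_2$ and $\lambda_n=n_1/n$. Let $\hat U_i$ be the rank vectors of the first sample divided by $n_1$, and let $C_{n_1}$ be their empirical distribution function. Define $D_{n_2}$ likewise.

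For $u\in[0,1]^d$, let $W=W_u$ have independent coordinates with $mW_j\sim\mathrm{Binomial}(m,u_j)$, and set
$$B_mg(u)=\mathbb E\,g(W),\qquad K_u(x)=\mathbb P(x\le W)=\prod_jK_{u_j}(x_j).$$
The empirical Bernstein copulas are $C_{n_1,m_1}=B_{m_1}C_{n_1}$ and $D_{n_2,m_2}=B_{m_2}D_{n_2}$. With $\|\cdot\|$ the norm of $\mathcal H=L^2([0,1]^d)$, the statistic of interest is
$$R_n=\|\mathbb F_n\|^2,\qquad \mathbb F_n=\sqrt{n_1n_2/n}\,(C_{n_1,m_1}-D_{n_2,m_2}).$$
The other two statistics of LB are $S_n=\int\mathbb F_n^2\,d\{\lambda_nC_{n_1,m_1}+(1-\lambda_n)D_{n_2,m_2}\}$ and $T_n=\|\mathbb F_n\|_\infty$.

Write $\varphi(x)=\sqrt{x(1-x)}$ and $V_j=\{u\in[0,1]^d:0<u_j<1\}$. LB use the two conditions of Segers (2012):

- **(S1)** Each $\dot C_j=\partial C/\partial u_j$ exists and is continuous on $V_j$.
- **(S2)** Each $\ddot C_{jl}$ exists and is continuous on $V_j\cap V_l$, with $|\ddot C_{jl}(u)|\le c\min\{\varphi(u_j)^{-2},\varphi(u_l)^{-2}\}$.

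The following assumptions are used here instead.

**Assumption 1.** For each $j$, the right partial derivative $\dot C_j$ exists on $V_j$. There is a constant $c$ such that, for all $\delta\in(0,1/2)$ and all values of the other coordinates, $u_j\mapsto\dot C_j(u)$ has total variation at most $c\log(1/\delta)$ on $[\delta,1-\delta]$.

**Assumption 2.** For some $j$, the set $\{0<\dot C_j<1\}$ has positive Lebesgue measure.

**Assumption 3.** $\lambda_n\to\lambda\in(0,1)$, $m_r\le n_r$ for $r=1,2$, $m:=m_1\asymp m_2$, and $\sqrt n=O(m)$.

**Remark 1.** Conditions (S1)–(S2) imply Assumption 1, by integrating the bound on $\ddot C_{jj}$. Condition (S1) implies Assumption 2, since the continuous function $\dot C_1$ takes both values $0$ and $1$ on $V_1$. Assumption 1 also holds for every copula that is concave in each argument. Thus mixtures of the independence and comonotone copulas are covered, although they violate (S1).

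Set $\dot C_j=0$ outside $V_j$, and define
$$\psi_w(z)=\mathbb I(z\le w)-C(w)-\sum_j\dot C_j(w)\{\mathbb I(z_j\le w_j)-w_j\}.$$
Let $\mathbb C,\mathbb D$ be independent, measurable, centred Gaussian processes with covariance $\int\psi_u\psi_v\,dC$. Put
$$\mathbb F_n^*=\sqrt{1-\lambda_n}\,B_{m_1}\mathbb C-\sqrt{\lambda_n}\,B_{m_2}\mathbb D,$$
$$\varepsilon_n=\frac1m+\frac{\sqrt m}n+b_n,\qquad b_n=\frac{n_1n_2}{n}\|B_{m_1}C-B_{m_2}C\|^2 .$$
Note that $b_n=0$ when $m_1=m_2$.

**Theorem 1.** *Suppose that $\mathscr H_0$ and Assumptions 1–3 hold. Then, for every $\eta>0$,*
$$\sup_x\big|\mathbb P(R_n\le x)-\mathbb P(\|\mathbb F_n^*\|^2\le x)\big|=O(n^\eta\varepsilon_n).$$
*Moreover, $\|\mathbb F^*_n\|^2$ converges in distribution to $\|\mathbb C\|^2$, the limit in Theorem 1 of LB.*

## 3 Multiplier bootstrap

Let the multipliers $\xi_i^{(h)}$, $h=1,\dots,H$, be i.i.d. and independent of the data, with mean one, variance one and finite moments of all orders. The exponential multipliers of LB are an example. Let $u^j$ be $u$ with every coordinate except the $j$th replaced by $1$, and let $\bar\xi^{(h)}$ be the mean of the multipliers of the first sample. Define
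$$\mathbb G^{(h)}(u)=\frac1{\sqrt{n_1}}\sum_{i\le n_1}(\xi_i^{(h)}-\bar\xi^{(h)})K_u(\hat U_i),\qquad
\mathbb C^{(h)}(u)=\mathbb G^{(h)}(u)-\sum_j\mathbb G^{(h)}(u^j)\,\partial_jC_{n_1,m_1}(u).$$
Define $\mathbb D^{(h)}$ in the same way from the second sample and its own multipliers. The replicates of the three statistics are obtained by substituting $\mathbb F_n^{(h)}=\sqrt{1-\lambda_n}\,\mathbb C^{(h)}-\sqrt{\lambda_n}\,\mathbb D^{(h)}$ for $\mathbb F_n$. The p-value for $R_n$ is
$$p_{n,H}=\frac1H\sum_{h=1}^H\mathbb I(R_n^{(h)}>R_n).$$
For an exact Monte Carlo test, $Hp_{n,H}$ would be uniform on $\{0,\dots,H\}$. The level error is therefore measured by
$$\mathcal E_n=\sup_{H\ge1}\ \max_{0\le k\le H}\Big|\mathbb P(Hp_{n,H}\le k)-\frac{k+1}{H+1}\Big| .$$

**Theorem 2.** *Suppose that $\mathscr H_0$ and Assumptions 1–3 hold. Then $\mathcal E_n=O(n^\eta\varepsilon_n)$ for every $\eta>0$.*

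If no rate is required, all three statistics can be treated by a short argument.

**Proposition 1.** *Suppose that $\mathscr H_0$ and (S1) hold, that $\lambda_n\to\lambda\in(0,1)$, and that $m_r\to\infty$ with $m_r\le n_r$. Suppose also that $\sqrt n\|B_{m_1}C-B_{m_2}C\|_\infty\to0$, which is automatic when $m_1=m_2$. Then, for fixed $H$, each of $R_n,S_n,T_n$ converges in distribution, jointly with its replicates, to $H+1$ independent copies of $\|\mathbb C\|^2$, $\int\mathbb C^2dC$ and $\|\mathbb C\|_\infty$, respectively.*

## 4 Choice of the Bernstein order

The term $\sqrt m/n$ reflects the variance of the estimated derivatives, and the term $1/m$ reflects a smoothing bias in the bootstrap covariance. The next theorem shows that both are present in the level error.

**Theorem 3.** *Let $d=2$, $n_1=n_2$ and $m_1=m_2=m$, and suppose that $\mathscr H_0$ and Assumption 3 hold. The following bounds hold for some $c>0$ and all large $n$.*

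*(i) If $C(u)=u_1u_2$ and $m$ divides $n_1$, then $\mathbb E\,p_{n,H}\ge\frac12+c\sqrt m/n$ for every $H$. In particular, $\mathcal E_n\ge c\sqrt m/n$.*

*(ii) If $C(u)=u_1u_2\{1+(1-u_1)(1-u_2)\}$ and $m\asymp n^\alpha$ with $1/2<\alpha<2/3$, then $\mathcal E_n\ge c/m$.*

Theorems 2 and 3 give the following conclusion.

**Corollary 1.** *Under the conditions of Theorem 2, let $m_1=m_2\asymp n^\alpha$ with $1/2<\alpha\le1$. Then, for every $\eta>0$,*
$$\mathcal E_n=O\big(n^{-\min(\alpha,\,1-\alpha/2)+\eta}\big).$$
*The exponent cannot be improved in general for any such $\alpha$, even for polynomial copulas. It is largest at $\alpha=2/3$, where $\mathcal E_n=O(n^{-2/3+\eta})$.*

**Remark 2.** LB take $m_r=cn_r^\alpha$, so their two orders differ when $n_1\neq n_2$. If $\varphi^2|g''|\le c$, then $|g(w)-g(u)-g'(u)(w-u)|\le c(w-u)^2/\varphi(u)^2$. Applied in each coordinate, this gives $\|B_mC-C\|_\infty=O(1/m)$ under (S1)–(S2), and hence $b_n=O(n/m^2)$. Theorem 2 then yields the exponent $\min(2\alpha-1,1-\alpha/2)$. Under the exact hypotheses of LB, including $3/4<\alpha<1$, the level error is therefore $o(n^{-1/2})$.

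## 5 Concluding remarks

The multiplier test based on $R_n$ is second-order accurate over a wide range of Bernstein orders, and the best guarantee for its level comes from a common order proportional to $n^{2/3}$. This optimality concerns the level and not the power. The upper bounds are for a fixed copula and independent samples, and they contain the factor $n^\eta$. For $S_n$ and $T_n$, only first-order validity has been proved here.

## Appendix A Proofs of the main results

Throughout, $\mathscr H_0$ holds and $n$ is large. Assumptions 1–3 are in force except in Section A.3. We may assume $b_n\le1$.

**Conventions.** Let $U_1,\dots,U_n$ be the observations of both samples, each transformed by its own margins. They are i.i.d. with law $C$, and the first $n_1$ form the first sample. In arguments about one sample we treat the first and write $n,m$ for $n_1,m_1$. Put $\kappa=\sqrt m/n$, so that $1/n\le(mn)^{-1/2}\lesssim\kappa$. Here $\lesssim$ means inequality up to a constant.

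Let $\|A\|_{(p)}=(\mathbb E|A|^p)^{1/p}$. Write $A\prec a$, or $A=O_\prec(a)$, if $\|A\|_{(p)}=O(n^\eta a)$ for all $p\ge2$ and $\eta>0$, uniformly in any parameters. This relation is preserved by products, by integration over parameters and by maxima of polynomially many terms. It implies $\mathbb P(|A|>n^\eta a)=O(n^{-p})$ for all $p,\eta$.

A function $f_A$ of the observations indexed by $A$ is *canonical* if integrating out any one of them gives zero. A sum of canonical functions with $|A|\in\{1,3\}$ is *admissible* if $\|f_A\|_\infty\prec n^{-1}$ for $|A|=1$ and $\|f_A\|_\infty\prec n^{-2}$ for $|A|=3$.

**Elementary facts.** Let $P_{k,m}(x)=\binom mkx^k(1-x)^{m-k}$, $\sigma(x)=\varphi(x)/\sqrt m+1/m$ and $\omega(u)=\sum_j\{m\sigma(u_j)\}^{-1}$. Then $\int\omega\lesssim m^{-1/2}$ and $\int\omega^2\prec1/m$. We use the standard relations
$$P_{k,m}(x)\lesssim\min\Big\{\frac1{m\sigma(x)},\frac1{m\sigma(k/m)}\Big\},\qquad\int_0^1P_{k,m}=\frac1{m+1},\tag{A1}$$
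$$\varphi(u_j)^2\partial_jB_mg=m\operatorname{Cov}\{g(W),W_j\},\qquad \varphi(u_j)^2(\partial_jB_mg)^2\le m\operatorname{Var}g(W).\tag{A2}$$
In particular, if $u$ is uniformly distributed, then $W$ is uniform on the grid $\{0,1/m,\dots,1\}^d$.

For a univariate function $g$ with total variation $\mathrm{TV}(g)$, a measure $\nu$ and closed intervals $I(x)$,
$$\int\operatorname{osc}\{g;I(x)\}\,\nu(dx)\le\mathrm{TV}(g)\,\sup_y\nu\{x:y\in I(x)\}.\tag{A3}$$
Indeed, let $v$ be the variation function of $g$. The oscillation on $[a,b]$ is at most $\int\mathbb I\{v(a)\le t<v(b)\}dt$, and the indicator forces $\inf\{v>t\}\in[a,b]$.

For a polynomial $b$, let $\|b\|_V$ be $\|b\|_\infty$ plus its largest total variation along a line parallel to an axis in the unit cube. The function $\dot C_j\in[0,1]$ is monotone in every coordinate other than the $j$th, and $B_m$ does not increase variation along grid lines. Hence $\psi^m_u(z):=\mathbb E\psi_W(z)$ is bounded and satisfies $\sup_z\|\psi^m(z)\|_V\lesssim\log m$.

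**Basic decomposition.** For one sample, put $\mathbb C_n=\sqrt n(C_n-C)$, $\mathbb L(w)=n^{-1/2}\sum_i\psi_w(U_i)$ and $\rho=\mathbb C_n-\mathbb L$. With subscripts for the two samples,
$$\mathbb F_n=L+\mu+\sqrt{1-\lambda_n}B_{m_1}\rho_1-\sqrt{\lambda_n}B_{m_2}\rho_2,\tag{A4}$$
where $\mu$ is deterministic, $\|\mu\|^2=b_n$, and
$$L=\sqrt{1-\lambda_n}B_{m_1}\mathbb L_1-\sqrt{\lambda_n}B_{m_2}\mathbb L_2=\sum_i\ell_i(U_i).$$
Let $\Sigma$ be the covariance operator of $L$, which is also that of $\mathbb F_n^*$. Let $\Sigma_0$ be that of $\mathbb C$.

**Lemma 1.** *(i) For canonical Hilbert-valued functions $f_A$ of independent variables, with $|A|$ fixed, $\|\sum f_A\|_{(p)}^2\lesssim\sum\|f_A\|_{(p)}^2$.*

*(ii) Let $\alpha_n$ be the empirical process of the $U_i$ in one sample. Let $\Psi(z)$ depend on all the data, and let $\Psi^{(i)}(z)$ be its value when $U_i$ is replaced by an independent copy. If $\|\Psi\|_\infty\prec a$ and $\|\Psi-\Psi^{(i)}\|_\infty\prec a/\sqrt n$ for all $i$, then $\int\Psi\,d\alpha_n\prec a$.*

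*Proof.* By Burkholder's inequality, martingale differences satisfy $\|\sum d_i\|_{(p)}^2\lesssim\sum\|d_i\|_{(p)}^2$. Grouping the $f_A$ by $\max A$ and using induction gives (i).

For (ii), let $\mathbb E_i$ integrate out $U_i$. Put $\Psi_i=\mathbb E_i\Psi$ and $g_i=\Psi_i(U_i)-\int\Psi_i\,dC$ for $i\le n_1$. Then $\int\Psi\,d\alpha_n=n_1^{-1/2}\sum g_i+O_\prec(a)$. Also $\mathbb E_ig_i=0$, $g_i\prec a$, and $g_i-\mathbb E_jg_i\prec a/\sqrt n$ for $j\ne i$. Set the remaining $g_i$ to zero and enlarge the index set to a power of two.

For a dyadic block $I\ni i$, let $g_i^I$ be $g_i$ integrated over the variables in $I\setminus\{i\}$. If $I^+$ is the parent of $I$, the martingale inequality gives $g_i^I-g_i^{I^+}\prec a\sqrt{|I|/n}$. Given the variables outside $I$, these differences are independent and centred, so their sum over $i\in I$ is $O_\prec(a|I|/\sqrt n)$. Summing over all blocks gives $O_\prec(a\sqrt n)$. For the largest block the $g_i^I$ are independent and centred, and the same bound holds. ∎

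**Lemma 2.** *$\Sigma_0$ has infinite rank, and $\sup_z\|\psi^m(z)-\psi(z)\|\to0$. Consequently $\Sigma\to\Sigma_0$ in trace norm and $\|\mathbb F_n^*\|^2\rightsquigarrow\|\mathbb C\|^2$.*

*Proof.* Let Assumption 2 hold with $j=1$, let $Z\sim C$, and suppose that the rank is finite. Then $\psi_w$ lies in a fixed finite-dimensional subspace of $L^2(C)$ for almost every $w$. Choose $y$ such that this holds at $w=(s,y)$ for almost every $s$, and such that $0<\dot C_1(\cdot,y)<1$ on a set of positive measure. Subtract from $\psi_w(Z)$ its conditional mean given $Z_1$. Up to a linear combination of $d-1$ fixed variables, the result is
$$\mathbb I(Z_1\le s)\{\mathbb I(Z_{-1}\le y)-\dot C_1(Z_1,y)\}.$$
This process in $s$ has orthogonal increments and the continuous, nonconstant variance $\int_0^s\dot C_1(1-\dot C_1)(x,y)\,dx$. Its span is infinite-dimensional, which is a contradiction.

Next let $u$ be uniform. With probability $1-O(m^{-1/4})$, every $u_j$ is at distance at least $2m^{-1/4}$ from $\{0,1\}$ and $|W_j-u_j|\le m^{-1/4}$. Replacing $u_j$ by $W_j$ one coordinate at a time and using (A3) gives $\int|\psi^m_u(z)-\psi_u(z)|du\lesssim m^{-1/4}\log m$. The functions are bounded, so the remaining claims follow. ∎

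Let $F$ and $f$ be the distribution function and density of $\|\mathbb F_n^*\|^2$, and let $F_\wedge=\min(F,1-F)$. For a finite-rank operator put $|\Delta|=|\operatorname{tr}\Delta|+\|\Delta\|_{\rm HS}$. Define
$$M_x=\frac1{2\pi}\int e^{-itx}\det(I-2it\Sigma)^{-1/2}(I-2it\Sigma)^{-1}dt .$$

**Lemma 3.** *(i) The function $f$, the operator $M_x$ and their derivatives of any fixed order are uniformly bounded, and*
$$M_x=f(x)I-2f'(x)\Sigma+4\Sigma M_x''\Sigma.\tag{A5}$$
*Hence $|\operatorname{tr}(M_x\Delta)|+|\operatorname{tr}(M'_x\Delta)|\lesssim|\Delta|$.*

*(ii) Let $\Sigma+\Delta$ be a covariance operator with $|\Delta|\to0$, and let $F_\Delta$ be the distribution function of $\|N(0,\Sigma+\Delta)\|^2$. Then $\sup_x|F_\Delta(x)-F(x)+\operatorname{tr}(M_x\Delta)|\lesssim|\Delta|^2$.*

*(iii) For $x>0$ and $\eta\in(0,1)$,*
$$f(x)\gtrsim F_\wedge(x)/\sqrt x,\qquad f(x)+|f'(x)|+\|M_x''\|_{\rm op}\lesssim F_\wedge(x)^{1-\eta}.$$
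*Also $M_x\succeq0$, and on each compact subset of $(0,\infty)$ one has $M_x\succeq cI$ for some $c>0$.*

*Proof.* For $s\in[0,1]$, put $\mathcal R=\{I-2it(\Sigma+s\Delta)\}^{-1}$ and let $\Phi_s(t)=(\det\mathcal R)^{1/2}$ be the corresponding characteristic function. By Lemma 2, any fixed number of eigenvalues of $\Sigma+s\Delta$ are eventually bounded away from zero. Thus $|\Phi_s(t)|\lesssim(1+|t|)^{-r}$ for every $r$. Since $\|\mathcal R\|_{\rm op}\le1$, and $\mathcal R=I+2it\Sigma+(2it)^2\Sigma\mathcal R\Sigma$ at $s=0$, part (i) follows. Further,
$$\partial_s\Phi_s=it\operatorname{tr}(\mathcal R\Delta)\Phi_s,\qquad\partial_s^2\Phi_s=-t^2\big[\{\operatorname{tr}(\mathcal R\Delta)\}^2+2\operatorname{tr}(\mathcal R\Delta\mathcal R\Delta)\big]\Phi_s,$$
and $|\operatorname{tr}(\mathcal R\Delta)|\lesssim(1+|t|)|\Delta|$. Taylor's formula and Fourier inversion give (ii).

Write $\|\mathbb F_n^*\|^2=\sum\gamma_kN_k^2$ with independent standard normal $N_k$. On an eigenvector of $\Sigma$ with eigenvalue $\gamma_k\ge0$, the operator $M_x$ is multiplication by $f_k(x)$, the density of $\|\mathbb F_n^*\|^2$ plus an independent $\gamma_k\chi^2_2$ variable. The associated distribution function is $F_k(x)=\mathbb E\{N_k^2\,\mathbb I(\|\mathbb F_n^*\|^2\le x)\}$. By Hölder's inequality, $\min(F_k,1-F_k)\lesssim F_\wedge^{1-\eta/2}$. Now apply the Landau–Kolmogorov inequality $\|g^{(j)}\|_\infty\lesssim\|g\|_\infty^{1-j/r}\|g^{(r)}\|_\infty^{j/r}$, with $r$ large, to $F_k$ on $(-\infty,x]$ and to $1-F_k$ on $[x,\infty)$. This gives the upper bound in (iii).

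By Gaussian isoperimetry, the density of a $1$-Lipschitz function of a standard Gaussian vector at its $a$-quantile is at least $\sqrt{2/\pi}\min(a,1-a)$. Applied to the norm, this gives $f_k\gtrsim\min(F_k,1-F_k)/\sqrt x$, and likewise for $f$. Finally, $1-F_k\ge1-F$ and $F_k(x)\ge F(x/2)\mathbb P(\gamma_k\chi_2^2\le x/2)$. Both are bounded below on compact subsets of $(0,\infty)$, because $\|\mathbb C\|^2$ has support $[0,\infty)$. ∎

**Lemma 4.** *Fix $\gamma\in(0,1/8]$. Let $L=\sum_{i\le n}\ell_i(Z_i)$, with independent $Z_i$ and centred $\ell_i\in\mathcal H$. Assume that*

*(a) $\|\ell_i\|_{(p)}\lesssim n^{-1/2}$ for each $p$, and $\mathbb E|\langle\ell_i,y\rangle|^3\lesssim n^{-1/2}\|y\|\,\mathbb E\langle\ell_i,y\rangle^2$ for all $y\in\mathcal H$;*

*(b) in operator norm, $\operatorname{Cov}L\to\Sigma_0$ and $(n/k)\sum_{i\le k}\operatorname{Cov}\ell_i\to c_0\Sigma_0$ uniformly in $n^\gamma\le k\le3n^{1-\gamma}$, where $c_0>0$;*

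*(c) $Q=\sum_{|A|\in\{1,3\}}f_A$ has real canonical terms, bounded by $\beta n^{-1/2}$ if $|A|=1$ and by $n^{\gamma-2}$ if $|A|=3$, where $\beta\ge n^{-1/2}$.*

*Let $G$ be centred Gaussian with the covariance of $L$. Then*
$$\sup_x|\mathbb P(\|L\|^2+Q\le x)-\mathbb P(\|G\|^2\le x)|\lesssim n^{16\gamma}\beta^2,$$
*uniformly over arrays that satisfy (a) and (b) uniformly.*

*Proof.* We compare characteristic functions for $|t|\le n^{1-3\gamma}$.

*The range $|t|\le n^{2\gamma}$.* The derivatives of $h(x)=e^{it\|x\|^2}$ of orders $1$ to $6$ are $O\{w_t(1+\|x\|)^6\}$, where $w_t=|t|(1+|t|)^5$. Let $L'$ be any subsum of $L$ in which some terms may have been replaced by independent Gaussian terms with the same covariance. Replacing all remaining terms, one by one, changes $\mathbb E\nabla^sh(L')$ by $O(w_tn^{-3/2})$ at each step, for $s\le3$. For odd $s$ the final expectation vanishes by symmetry. Hence
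$$\|\mathbb E\nabla^sh(L')\|\lesssim w_tn^{-1/2},\qquad s=1,3.\tag{A6}$$
Repeat the replacement for $h$ itself, with a fourth-order remainder, and use (A6) for the cubic terms. This gives $|\mathbb Eh(L)-\mathbb Eh(G)|\lesssim w_t/n$.

Let $|A|=s$ and $L'=\sum_{i\notin A}\ell_i$. As $f_A$ is canonical, $h(L)$ may be replaced in $\mathbb Ef_Ah(L)$ by the mixed difference
$$\int_{[0,1]^s}\nabla^sh\Big(L'+\sum_{i\in A}\theta_i\ell_i\Big)[\ell_i:i\in A]\,d\theta .$$
Expanding once more at $L'$ and using (A6) yields
$$|\mathbb Ef_Ah(L)|\lesssim w_t\|f_A\|_\infty n^{-(s+1)/2}.\tag{A7}$$
Since $\mathbb EQ^2\le\beta^2+n^{2\gamma-1}$, the two characteristic functions differ by $O\{|t|(1+|t|)^6n^{2\gamma}\beta^2\}$.

*The range $n^{2\gamma}\le|t|\le n^{1-3\gamma}$.* Put $k=\lceil n^{1+\gamma}/|t|\rceil$, $I=\{1,\dots,k\}$ and $J=\{k+1,\dots,2k\}$, and let $L_I,L_J$ be the corresponding subsums. Then
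$$\|L\|^2+Q=2\langle L_I,L_J\rangle+A_1+A_2+V,$$
where $A_1$ does not involve $J$, $A_2$ does not involve $I$, and $V$ is the sum of the $f_A$ for which $A$ meets both sets. Lemma 1(i) gives $\|tV\|_{(8)}\lesssim|t|k\sqrt n\,n^{\gamma-2}\lesssim n^{-1/4}$. So $e^{itV}$ can be replaced by its Taylor polynomial of degree $7$, at a cost $O(n^{-2})$. That polynomial is a sum of $O(n^{21})$ terms bounded by one, each involving at most $21$ variables.

For each term, condition on those variables and on all variables outside $I\cup J$. Let $I',J'$ be the indices that remain. Two applications of the Cauchy–Schwarz inequality bound the fourth power of the modulus of the conditional expectation by $\mathbb E\exp(2it\langle\tilde L_{I'},\tilde L_{J'}\rangle)$. A tilde denotes the difference of two independent copies.

By (a) and $\cos x\le1-x^2/2+|x|^3/6$, there is $c>0$ such that
$$0\le\mathbb Ee^{i\langle\tilde L_{I'},y\rangle}\le\mathbb Ee^{i\langle G_{I'},y\rangle}\qquad\text{for }\|y\|\le c\sqrt n,$$
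where $G_{I'}$ is an independent Gaussian vector with covariance $\Sigma_{I'}=\operatorname{Cov}L_{I'}$. The same holds for $J'$. Both $t\tilde L_{J'}$ and $tG_{I'}$ are $O_\prec(n^{1/2-\gamma})$. Using the last display twice therefore gives, for every $p$, the bound
$$\det\big(I+4t^2\Sigma_{I'}^{1/2}\Sigma_{J'}\Sigma_{I'}^{1/2}\big)^{-1/2}+O(n^{-p}).$$
This is $O(n^{-p})$ by (b), because $|t|k/n\ge n^\gamma$ and $\Sigma_0$ has infinite rank. Thus the characteristic function of $\|L\|^2+Q$ is $O(n^{-2})$ in this range.

As in Lemma 3, the characteristic function of $\|G\|^2$ decays faster than any power, and its density is bounded. Esseen's smoothing inequality completes the proof. ∎

### A.1 Proof of Theorem 1

For one sample, let $G_j$ be the empirical distribution function of the $U_{ij}$, and let $\alpha_{nj}(x)=\sqrt n\{G_j(x)-x\}$. Put $\mathsf d(x,y)=|\int_x^y1/\varphi|$. By Bernstein's inequality at multiples of $1/n$, monotonicity and union bounds, there is a variable $1\le\Lambda\prec1$ such that, for all $j$:

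- $\|\alpha_n\|_\infty\le\Lambda$ and $\sup_x\mathsf d(G_j(x),x)\le\Lambda/\sqrt n$;
- no interval of length $1/n$ contains more than $\Lambda$ of the $U_{ij}$;
- the number $1/m$ and all the $U_{ij}$ lie in $[e^{-\Lambda},1-e^{-\Lambda}]$.

In particular $\|\mathbb C_n\|_\infty\prec1$ and $\|L\|_\infty\prec1$.

For $x<1$, let $\tau_j(x)$ be the order statistic of rank $\lfloor nx\rfloor$ in coordinate $j$, rounded up to a multiple of $1/n$. Rank $0$ gives $0$, and $\tau_j(1)=1$. Then $\mathsf d(\tau_j(x),x)\lesssim\Lambda/\sqrt n$, and $\mathbb I(\hat U_{ij}\le x)=\mathbb I\{U_{ij}\le\tau_j(x)\}$ for all but at most $\Lambda$ indices $i$.

When coordinate $j$ is under consideration, we write it first and put
$$\zeta_i(y)=\mathbb I(U_{i,-j}\le y)-\dot C_j(U_{ij},y).$$
Given the $\sigma$-field $\mathcal F_j$ of all $j$th coordinates in the sample, these variables are independent and centred.

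For a product probability measure $\nu$ on the grid, let $\theta(\nu)$ be the largest mass that one of its margins gives to a subinterval of $(0,1)$ of $\mathsf d$-length at most $n^{-1/2}$. The uniform measure has $\theta\lesssim n^{-1/2}$. By (A1), $P_{k,m}\lesssim\sqrt m\,\mathsf d(k/m,(k+1)/m)$ for $0<k<m$. Summing over all but the last grid point of an interval gives
$$\theta(\text{law of }W_u)\lesssim\sqrt{m/n}+\omega(u).\tag{A8}$$

**Lemma 5.** *(i) $\int\rho\,d\nu\prec\theta(\nu)+n^{-1/2}$.*

*(ii) $\int B_m(\rho^2)\,du\prec n^{-1/2}$.*

*(iii) $\|B_m\rho\|^2\prec\kappa+1/m$. The term $1/m$ may be omitted if each $\dot C_j$ is Lipschitz on $V_j$.*

*Proof.* Let $e_{ij}(x)=\mathbb I(\hat U_{ij}\le x)-\mathbb I(U_{ij}\le x)$. For fixed $x$ and $j$, these numbers have a common sign, and they sum to $-\sqrt n\alpha_{nj}(x)+O(1)$. They vanish unless $x\in(0,1)$ and $\mathsf d(x,U_{ij})\le\Lambda/\sqrt n$. Telescoping over the coordinates gives
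$$\mathbb C_n(w)-\alpha_n(w)=n^{-1/2}\sum_j\sum_ie_{ij}(w_j)\{\zeta_i(y)+\dot C_j(U_{ij},y)\}+O(\Lambda/\sqrt n).$$
In the $j$th term, $y_l=w_l$ for $l<j$ and $y_l=\tau_l(w_l)$ for $l>j$. This vector does not depend on $w_j$, and it belongs to a deterministic set of polynomial size.

The weights $\bar e_i=\int e_{ij}d\nu_j$ are $\mathcal F_j$-measurable, with $|\bar e_i|\lesssim\Lambda\theta(\nu)$ and $\sum|\bar e_i|\lesssim\Lambda\sqrt n$. Lemma 1(i), applied conditionally, gives $\max_y|n^{-1/2}\sum\bar e_i\zeta_i(y)|\prec\theta(\nu)^{1/2}n^{-1/4}$.

Let $\Omega(w)\le1$ be the maximum of $|\dot C_j(U_{ij},y)-\dot C_j(w)|$ over all $i,j$ with $e_{ij}(w_j)\ne0$, or zero if there are none. Then
$$\Big|\int\rho\,d\nu\Big|\lesssim O_\prec\{\theta(\nu)^{1/2}n^{-1/4}+n^{-1/2}\}+\Lambda\int\Omega\,d\nu,\qquad\int\Omega\,d\nu\lesssim\Lambda^2\theta(\nu).$$
The second bound follows from (A3), one coordinate at a time, since coordinates equal to $0$ or $1$ are not moved. This proves (i).

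For (ii), apply the first bound to point masses and use $\Omega^2\le\Omega$. The second bound, for the uniform measure, gives $\int B_m\Omega\prec n^{-1/2}$.

For (iii), take $\nu$ to be the law of $W_u$. By (A8), the squared $O_\prec$ term integrates to $O_\prec(\kappa)$. Moreover,
$$\|B_m\Omega\|^2\lesssim\Lambda^2\sqrt{m/n}\int B_m\Omega+\Lambda^2\|\omega\|\,\|B_m\Omega\|,$$
so $\|B_m\Omega\|^2\prec\kappa+1/m$. In the Lipschitz case, $\Omega\lesssim\Lambda/\sqrt n$. ∎

The Cauchy–Schwarz inequality is too crude for the cross term $\langle L,B_m\rho\rangle$. The next lemma expands it.

**Lemma 6.** *There are an admissible $Q$ and random functions $N_0,\dots,N_d$, defined in the proof, such that*
$$\langle L,B_m\rho\rangle=Q+\sum_{j=0}^d\langle L,N_j\rangle+O_\prec(\kappa+\sqrt n/m^2),\qquad\langle L,N_j\rangle\prec1/m .$$

*Proof.* Let $V$ be independent of $W$, with independent coordinates that are each a sum of four independent uniform variables on $(-\frac12,\frac12)$. Let $\tilde W$ be $W+V/m$ with its coordinates clipped to $[0,1]$, and put $\tilde Bg(u)=\mathbb Eg(\tilde W)$. Then
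$$B_m\rho=N_0+(B_m-\tilde B)\mathbb C_n+\tilde B\rho,\qquad N_0=(\tilde B-B_m)\mathbb L .$$

*The first term.* For uniform $u$, one has $W\in[3/m,1-3/m]^d$ with probability $1-O(1/m)$. Hence (A3) gives $\sup_z\int|(\tilde B-B_m)\psi(z)|\,du\prec1/m$. Thus $\langle L,N_0\rangle$ is a double sum with terms of size $O_\prec(1/(nm))$, canonical off the diagonal. It is $O_\prec(1/m)$ by Lemma 1(i).

*The second term.* Replace $W_j$ by $\tilde W_j$ one coordinate at a time. We treat $j=1$, the other steps being identical. Let $v$ be the vector of the other coordinates, and let $\mathbb E_v$ average over it. The function $s(x)=\mathbb I(x\le0)-\mathbb P(V_1\ge x)$ is supported in $[-2,2]$, has integral zero and has total variation $2$. This step contributes $\sum_kP_{k,m}(u_1)\mathbb E_vD_k(v)$, where
$$D_k(v)=n^{-1/2}\sum_is(m\hat U_{i1}-k)\mathbb I(\hat U_{i,-1}\le v)-\sqrt n\int_0^1s(mx-k)\dot C_1(x,v)\,dx .$$
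The sum has $O(n/m)$ nonzero terms. By (A1), changes in the $D_k$ whose absolute values sum to $O_\prec(\sqrt n/m)$ alter the inner product with $L$ by $O_\prec(\sqrt n/m^2)$. We may therefore:

- discard all $k$ outside $[3,m-3]$;
- discard the integral, which is at most $4\sqrt n/m$ times the oscillation of $\dot C_1(\cdot,v)$ on $[(k-2)/m,(k+2)/m]$;
- replace the indicator by $\zeta_i(\tau(v))+\dot C_1(U_{i1},\tau(v))$, which affects $O(\Lambda)$ indices;
- replace $U_{i1}$ in this last derivative by the order statistic $x_k$ of rank $\lfloor nk/m\rfloor$, since the corresponding oscillations sum to $O(\Lambda)$.

The derivative now contributes $n^{-1/2}c_k\dot C_1(x_k,\tau(v))$. Here $c_k=\sum_rs(mr/n-k)$ is deterministic, and $|c_k|\le2$ by comparison with $\int s=0$. By (A3), replacing $(x_k,\tau(v))$ by $(k/m,v)$ changes the derivative by $O_\prec(n^{-1/2})$ on average, when $u$ is uniform. The cost is $O_\prec(1/n)$. What remains is a deterministic function of size $O(n^{-1/2})$, whose inner product with $L$ is admissible.

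The variables $\zeta_i$ contribute
$$N_1(u)=n^{-1/2}\sum_is_{u_1}(\hat U_{i1})\,\mathbb E_v\zeta_i(\tau(v)),\qquad s_{u_1}(x)=\sum_{k=3}^{m-3}P_{k,m}(u_1)s(mx-k).\tag{A9}$$
Fix $u_{-1}$ and a possible value $y$ of $\tau(v)$. We have $\int L(u)s_{u_1}(x)du_1=\sum_lh_l(x,U_l)$, with centred terms of size $O(m^{-1}n^{-1/2})$. Split $h_l=\bar h_l+h_l^\circ$, where $\bar h_l=\mathbb E(h_l\mid\mathcal F_1)$. Then $\sum_l\bar h_l(x)$ is $\mathcal F_1$-measurable, and its maximum over $x\in\{1/n,\dots,1\}$ is $O_\prec(1/m)$.

Given $\mathcal F_1$, the products $\zeta_i(y)h_l^\circ(\hat U_{i1},U_l)$ with $l\ne i$ are canonical. Lemma 1(i), with the trivial bound for $l=i$, now yields
$$\sum_{i,l}\zeta_i(y)h_l(\hat U_{i1},U_l)\prec\sqrt n/m .$$
Taking the maximum over $y$ and integrating over $u_{-1}$ gives $\langle L,N_1\rangle\prec1/m$.

*The third term: derivative bounds.* Put $\tilde K_u(x)=\mathbb P(x\le W+V/m)$, and let $\beta_r$ be the density of a sum of $r$ of the uniform variables above. In one dimension, with primes denoting derivatives in $x$,
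$$\tilde K_u'(x)=-m\sum_kP_{k,m}(u)\beta_4(mx-k),\qquad\tilde K_u''=\partial_uA_u,$$
$$A_u(x)=\frac{m^2}{m+1}\sum_kP_{k,m+1}(u)\beta_3(mx-k+\tfrac12).$$
Therefore
$$\int_0^1|\tilde K'_u(x)|du\le1,\qquad\int_0^1|\tilde K_u''(x)|du\lesssim\frac1{\sigma(x)},\qquad\int_0^1(A_u+\sigma|A_u'|)\,dx\lesssim1 .$$
The second bound uses (A1) and the unimodality of $P_{k,m+1}$ in $u$. For the third, $\int A_u\le1$, and $\int\sigma|A_u'|\lesssim\sum_k\sigma_k|P_{k,m+1}(u)-P_{k-1,m+1}(u)|$ with $\sigma_k=m\sigma(\min(k/m,1))$. Here $|\sigma_{k+1}-\sigma_k|\le1$ and $\sigma_kP_{k,m+1}\lesssim1$. Summation by parts on each side of the mode bounds the sum by a constant.

For a polynomial $b$ put $J_b(x)=\int b(u)\tilde K_u(x)du$. The product form of $\tilde K_u$ gives
$$|\partial^aJ_b(x)|\lesssim\|b\|_\infty\prod_{j:a_j=2}\sigma(x_j)^{-1}\qquad\text{if all }a_j\le2.\tag{A10}$$
Integration by parts in $u_j$ gives
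$$\int_0^1\sup_{x_{-j}}\big\{|\partial_j^2J_b(x)|+\sigma(x_j)|\partial_j^3J_b(x)|\big\}dx_j\lesssim\|b\|_V.\tag{A11}$$

*The third term: expansion.* Let $\delta_j(x)=G_j(x_j)-x_j$, so that $\hat U_i=U_i+\delta(U_i)$. Conditioning on $x_j$ shows that $\sqrt n\int\partial_j\tilde K_u\,\delta_j\,dC=-\mathbb E\{\dot C_j(\tilde W)\alpha_{nj}(\tilde W_j)\}$, the expectation being over $\tilde W$. Hence
$$\tilde B\mathbb C_n(u)=\int\tilde K_u(x+\delta)d\alpha_n+\sqrt n\int\{\tilde K_u(x+\delta)-\tilde K_u(x)\}dC,$$
$$\tilde B\mathbb L(u)=\int\tilde K_u\,d\alpha_n+\sqrt n\int\nabla\tilde K_u\cdot\delta\,dC .$$
Let $r_k^b(x)$ be $J_b(x+\delta)$ minus its Taylor polynomial of degree $k-1$ at $x$. Then
$$\langle L,\tilde B\rho\rangle=\int\nabla J_L\cdot\delta\,d\alpha_n+\frac{\sqrt n}2\int\nabla^2J_L[\delta,\delta]\,dC+\int r_2^L\,d\alpha_n+\sqrt n\int r_3^L\,dC.\tag{A12}$$

Write $L$, $\delta$ and $\alpha_n$ as sums over observations. The first two terms of (A12) become a triple sum. Its kernels are centred in each argument and, by (A10)–(A11), are $O(n^{-2}\log m)$. The terms with three distinct indices are admissible. Those with exactly two distinct indices split into an admissible linear part and a canonical double sum, which is $O_\prec(1/n)$. The terms with one index total $O_\prec(1/n)$.

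For the remainders put $y=x+t\delta(x)$, $0\le t\le1$. Since $\varphi$ is Lipschitz for $\mathsf d$, we have both $|\delta_j|\le\Lambda/\sqrt n$ and $|\delta_j|\lesssim\Lambda^2\sqrt{m/n}\,\sigma(y_j)$. The map $x_j\mapsto y_j=(1-t)x_j+tG_j(x_j)$ sends Lebesgue measure to a measure with density at most $1/(1-t)$. So (A10)–(A11) give, for every bounded vector field $e(x)$,
$$|\nabla^2J_b(y)[\delta,e]|\lesssim\Lambda^2\sqrt{m/n}\,\|b\|_\infty\|e\|_\infty,$$
$$\int_0^1(1-t)\int|\nabla^3J_b(y)[\delta,\delta,e]|\,dC\,dt\lesssim\Lambda^3\kappa\,\|b\|_V\|e\|_\infty .$$
Taking $e=\delta$ shows that the functions
$$\Psi_1(x)=r_2^L(x),\qquad\Psi_2(z)=\sqrt n\int r_3^{\psi^{m_r}(z)}dC\quad(r=1,2)$$
are uniformly $O_\prec(\kappa)$.

Resampling one observation changes $L$ by $O(n^{-1/2})$ in supremum norm, and changes $\delta$ by a field $e$ with $\|e\|_\infty\le1/n$. After enlarging $\Lambda$, the two bounds above hold along the segment joining the old and new $\delta$. The derivatives of $r_2^b$ and $r_3^b$ along this segment are $\int_0^1\nabla^2J_b(y)[\delta,e]dt$ and $\int_0^1(1-t)\nabla^3J_b(y)[\delta,\delta,e]dt$. Thus $\Psi_1$ and $\Psi_2$ change uniformly by $O_\prec(\kappa/\sqrt n)$.

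The third term of (A12) is $\int\Psi_1d\alpha_n$. By linearity in $b$, the fourth is a bounded linear combination of the integrals of $\Psi_2$ against the two empirical processes. Lemma 1(ii) shows that both are $O_\prec(\kappa)$. ∎

By (A4), Lemmas 5(iii) and 6, and $\sqrt n/m^2\lesssim1/m$, there is an admissible $Q$ with
$$R_n=\|L\|^2+2\langle L,\mu\rangle+Q+O_\prec(\varepsilon_n).\tag{A13}$$
Lemma 4 applies with $\beta=n^\gamma\varepsilon_n^{1/2}$. Condition (a) holds because $\|\ell_i\|\lesssim n^{-1/2}$, and (b) follows from Lemma 2. Since $f$ is bounded, the remainder in (A13) contributes $O(n^\eta\varepsilon_n)$. As $\gamma$ is arbitrary, the bound follows. The last assertion is part of Lemma 2. ∎

### A.2 Proof of Theorem 2

For one sample put $a_j=\partial_jB_mC$ and $\hat a_j=\partial_jB_mC_n$, together with $a_0=\hat a_0=-1$ and $u^0=u$. For $j\ge1$, these derivatives are averages of difference quotients over grid cells. Hence $0\le\hat a_j\le1+m/n\le2$, $0\le a_j\le1$ and $\|a_j\|_V\lesssim\log m$. Define
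$$\hat\psi_i(u)=-\sum_{j=0}^d\hat a_j(u)\{K_{u^j}(\hat U_i)-B_mC_n(u^j)\},\qquad\psi_u^*(z)=-\sum_{j=0}^da_j(u)\{K_{u^j}(z)-B_mC(u^j)\}.$$
Then $\mathbb C^{(h)}=n^{-1/2}\sum(\xi_i^{(h)}-1)\hat\psi_i$.

Let $\hat\Sigma$ be the conditional covariance of $\mathbb F_n^{(1)}$. It combines the operators $n^{-1}\sum\hat\psi_i\otimes\hat\psi_i$ of the two samples with weights $1-\lambda_n$ and $\lambda_n$. Let $\Sigma^*$ be the same combination of the operators $\operatorname{Cov}\psi^*(U_i)$. If $M=cI+A$, where $A$ has a polynomial kernel on $[0,1]^{2d}$, put $\|M\|_V=|c|+\|A\|_V$.

**Lemma 7.** *Let $M$ be deterministic with $\|M\|_V\prec1$.*

*(i) $|\hat\Sigma-\Sigma^*|^2\prec\kappa$, and $\operatorname{tr}\{M(\hat\Sigma-\Sigma^*)\}=Q+O_\prec(\kappa)$ with $Q$ admissible.*

*(ii) $|\Sigma^*-\Sigma|^2\prec1/m$ and $\operatorname{tr}\{M(\Sigma^*-\Sigma)\}\prec1/m$.*

*(iii) $\max_i\|\hat\psi_i-\psi^*(U_i)\|^2\prec\kappa^{1/2}$.*

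*Proof.* It suffices to treat one sample. By (A2), $\int\varphi(u_j)^2\{\partial_j\psi_u^m(z)\}^2du\lesssim\sqrt m\,\|\psi^m(z)\|_V$. Apply Lemma 1(i) to $B_m\mathbb L$, and (A2) with Lemma 5(ii) to $B_m\rho$. This gives
$$\int\varphi(u_j)^2(\hat a_j-a_j)^2du\prec\frac{\sqrt m+m/\sqrt n}n\lesssim\kappa,\qquad\int|\hat a_j-a_j|\,du\prec\kappa^{1/2}.\tag{A14}$$
The second bound follows from the first by the Cauchy–Schwarz inequality on $\{1/n\le u_j\le1-1/n\}$. Since $\int|K_u(x)-K_u(y)|du\le\sum_j(|x_j-y_j|+1/m)$ and all functions involved are bounded, (iii) follows.

For (i), let $W'$ be independent of $W$, and put
$$\Gamma(u,v)=\mathbb EC(W_u\wedge W_v')-B_mC(u)B_mC(v).$$
Define $\hat\Gamma$ with $C_n$ in place of $C$. The two covariance kernels are $\sum_{j,l}a_j(u)a_l(v)\Gamma(u^j,v^l)$ and its analogue with hats. The function $\Gamma$ is Lipschitz, uniformly in $m$, and $\|\hat\Gamma-\Gamma\|_\infty\prec n^{-1/2}$. A variable in $[0,1]$ with mean $x$ has variance at most $\varphi(x)^2$. Hence, in the Cauchy–Schwarz bound for $\Gamma$ or $\hat\Gamma$, each argument $u^j$ with $j\ge1$ supplies a factor $O(\varphi(u_j))$. With (A14), this proves the first claim.

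The same bounds show that products of two or more of the differences $\hat a_j-a_j$ and $\hat\Gamma-\Gamma$ contribute $O_\prec(\kappa)$ in $L^1$, both on $[0,1]^{2d}$ and on the diagonal. Two kinds of linear term remain.

First, the law of $W_{u^j}\wedge W'_{v^l}$ is a product measure with $\theta\lesssim\sqrt{m/n}+\omega(u)+\omega(v)$. By Lemma 5(i), $(\hat\Gamma-\Gamma)(u^j,v^l)$ is an average of bounded, centred, independent terms, up to $O_\prec[\kappa+n^{-1/2}\{\omega(u)+\omega(v)\}]$. This error integrates to $O_\prec(\kappa)$.

Second, there are terms $\int b(\hat a_j-a_j)du$ with $j\ge1$. Here $b(u)$ is $c\,a_l(u)\Gamma(u^j,u^l)$ or $\int A(u,v)a_l(v)\Gamma(u^j,v^l)dv$, possibly with $A$ transposed. Such a function vanishes at $u_j\in\{0,1\}$, so
$$\int b(\hat a_j-a_j)\,du=-n^{-1/2}\int\partial_jb\,(B_m\mathbb L+B_m\rho)\,du .$$
When $\partial_j$ falls on $\Gamma$, the resulting factor is bounded. When it falls on $a_l$ or $A$, it is multiplied by $|\Gamma|\le\varphi(u_j)$. Consequently $\int|\partial_jb|\prec1$ and $\int|\partial_jb|\,\omega\prec m^{-1/2}$. The part containing $\mathbb L$ is therefore admissible. The other part is $O_\prec(\kappa)$ by Lemma 5(i) and (A8). This proves (i).

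For (ii), note that
$$\psi_u^*(z)-\psi_u^m(z)=\sum_{j\ge1}\mathbb E\big[\{\dot C_j(W)-a_j(u)\}\{\mathbb I(z_j\le W_j)-W_j\}\big].\tag{A15}$$
The $j$th term equals $g_u(z_j)-\int_0^1g_u$, where
$$g_u(x)=\operatorname{Cov}\{\dot C_j(W),\mathbb I(x\le W_j)\}+\{B_m\dot C_j(u)-a_j(u)\}K_{u_j}(x).$$
Given $W_{-j}$, the variable $\dot C_j(W)$ is a combination of the steps $\mathbb I(W_j\ge k/m)$, with absolute coefficients summing to $O(\log m)$. Each step has nonnegative covariance with $\mathbb I(x\le W_j)$. By (A2), the integral of that covariance over $x$ and $u_j$ is at most $1/(4m)$.

Next, couple $mW_j\in\{S,S+1\}$ with $S\sim\mathrm{Binomial}(m-1,u_j)$. Then $|B_m\dot C_j-a_j|$ is at most the expected oscillation of $\dot C_j(\cdot,W_{-j})$ on $[S/m,(S+1)/m]$, whose integral is $O(m^{-1}\log m)$.

Thus $e(u)=\mathbb E|\psi_u^*(U_1)-\psi^m_u(U_1)|$ is bounded and $\int e\prec1/m$. The two covariance kernels differ by $O\{e(u)+e(v)\}$, which proves (ii). ∎

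Let $\hat F$ be the conditional distribution function of $R_n^{(1)}$, and let $\Delta=\hat\Sigma-\Sigma$. We apply Lemma 4 to the multipliers, conditionally on the data and with $Q=0$. Condition (a) holds because the $\hat\psi_i$ are bounded. By Lemma 1(i),
$$k^{-1}\sum_{i\le k}\psi^*(U_i)\otimes\psi^*(U_i)-\operatorname{Cov}\psi^*(U_1)\prec k^{-1/2}$$
in Hilbert–Schmidt norm. With Lemmas 2 and 7, this shows that (b) holds at a deterministic rate outside an event of probability $O(n^{-p})$, for all $\gamma$ and $p$. Lemma 3(ii) then gives
$$\sup_x|\hat F(x)-F(x)+\operatorname{tr}(M_x\Delta)|\lesssim|\Delta|^2+O_\prec(1/n),\qquad|\Delta|^2\prec\varepsilon_n.\tag{A16}$$

Let $a\in[1/n,1-1/n]$ and $q=F^{-1}(a)$. Markov's inequality gives $q\prec1$. By Lemma 3(iii), $|f'(q)|+\|M_q''\|_{\rm op}\prec f(q)$. The kernel of $\Sigma$ is an average of products $\psi_u^{m_r}(z)\psi_v^{m_r}(z)$, so $\|\Sigma\|_V\prec1$ and $\|\Sigma M_q''\Sigma\|_V\prec\|M_q''\|_{\rm op}$. Hence $\|M_q/f(q)\|_V\prec1$ by (A5), uniformly in $a$. Lemma 7 yields
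$$\hat q:=q+\operatorname{tr}(M_q\Delta)/f(q)=q+Q'+O_\prec(\varepsilon_n),$$
with $Q'$ admissible.

In particular $\hat q-q\prec\varepsilon_n^{1/2}$. So (A16) and Taylor's formula give $\hat F(\hat q)=a+O_\prec(\varepsilon_n)$. Also, (A13) and Lemma 4, with $Q-Q'$ in place of $Q$, give $\mathbb P(R_n\le\hat q)=a+O(n^\eta\varepsilon_n)$. Since $\hat F$ is nondecreasing, these two facts imply
$$\sup_{0\le a\le1}|\mathbb P\{\hat F(R_n)\le a\}-a|=O(n^\eta\varepsilon_n).$$

Given the data, $Hp_{n,H}$ is binomial with parameters $H$ and $1-\hat F(R_n)$. Thus $\mathbb P(Hp_{n,H}\le k)=\mathbb Eg\{\hat F(R_n)\}$ for a monotone $g:[0,1]\to[0,1]$ with integral $(k+1)/(H+1)$. Integration by parts completes the proof. ∎

### A.3 Proof of Proposition 1

Under (S1), $\mathbb C_n$ and the $H$ unsmoothed multiplier processes converge jointly in $\ell^\infty([0,1]^d)$ to $\mathbb C$ and $H$ Brownian bridges associated with $C$. These limits are independent and have continuous paths (Rémillard and Scaillet, 2009; Segers, 2012, Section 3). The convergence persists after smoothing, since $B_m$ is a contraction and $B_mg\to g$ uniformly for continuous $g$.

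On $\{\delta\le u_j\le1-\delta\}$, (S1) gives $a_j\to\dot C_j$ uniformly. By (A2) and asymptotic equicontinuity,
$$\varphi(u_j)^2(\hat a_j-a_j)^2\le(m/n)\operatorname{Var}_W\mathbb C_n(W)=o_{\mathbb P}(1)$$
uniformly in $u$. Outside this strip, $\hat a_j\le2$, and $\mathbb G^{(h)}(u^j)$ is uniformly small in probability when $n\to\infty$ and then $\delta\to0$.

As $\|\mu\|_\infty\to0$, the processes $\mathbb F_n,\mathbb F_n^{(1)},\dots,\mathbb F_n^{(H)}$ converge to independent copies of $\mathbb C$. The extended continuous mapping theorem gives the result. For $S_n$, we also use the weak convergence in probability of the pooled distribution to $C$. ∎

### A.4 Proof of Theorem 3

**Part (i).** Here $n$ denotes the common sample size. The rank pairs of the first sample are $(r,\pi(r))$, with $\pi$ a uniform permutation. If $\sum c_r=0$ and $|d_s|\le1$, then
$$\Big\|\sum_rc_rd_{\pi(r)}\Big\|_{(p)}\lesssim\Big(\sum_rc_r^2\Big)^{1/2}.\tag{A17}$$
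To see this, expand an even moment according to the pattern of equal indices. For each pattern, the expected product of the $d$'s is a constant of modulus at most one. The sum of the products of the $c$'s is a fixed polynomial in the power sums $\sum c_r^k$, and the first power sum vanishes.

Put $k_r(u)=K_u(r/n)-u$ for $u\in[0,1]$, and $x_{rs}(u_1,u_2)=k_r(u_1)k_s(u_2)$. Since $m$ divides $n$, we have $\sum_rk_r=0$ and
$$X_1:=B_m\mathbb C_n=n^{-1/2}\sum_rx_{r\pi(r)},\qquad\Sigma=n^{-2}\sum_{r,s}x_{rs}\otimes x_{rs}.$$
Also $X:=\mathbb F_n=(X_1-X_2)/\sqrt2$, with $X_2$ an independent copy of $X_1$. Thus $X$ is symmetric, has bounded moments, and has covariance $n\Sigma/(n-1)$.

*The bootstrap covariance.* Direct substitution gives $\hat\psi_r=x_{r\pi(r)}-\vartheta_r$, where
$$\vartheta_r=n^{-1/2}\{X_1+k_r(u_1)\,\partial_1X_1+k_{\pi(r)}(u_2)\,\partial_2X_1\}.$$
Hence $\hat\Sigma=\Upsilon+\Theta-\Xi-\Xi^\top$. Here $\Upsilon,\Theta,\Xi$ are the averages, over $r$ and both samples, of $x_{r\pi(r)}\otimes x_{r\pi(r)}$, $\vartheta_r\otimes\vartheta_r$ and $x_{r\pi(r)}\otimes\vartheta_r$. By (A17) and (A1),
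$$\|\partial_jX_1(u)\|_{(p)}^2\lesssim n^{-1}\sum_rk_r'(u_j)^2=m\sum_kP_{k,m-1}(u_j)^2-1\lesssim\sqrt m/\varphi(u_j).\tag{A18}$$
The averages over $r$ of $x_{r\pi(r)}(u)$ multiplied by $1$, $k_r(v_1)$ or $k_{\pi(r)}(v_2)$ are $O_\prec(n^{-1/2})$, by (A17) applied to $\pi$ or $\pi^{-1}$. Therefore $|\Xi|\prec m^{1/4}/n$. Similarly $|\Upsilon-\Sigma|\prec n^{-1/2}$ and $|\Theta|\prec\kappa$. So $|\Delta|^2\prec1/n$, and (A16) gives
$$\mathbb E\hat F(R_n)=\mathbb EF(R_n)-\mathbb E\operatorname{tr}\{M_{R_n}(\Upsilon-\Sigma)\}-\mathbb E\operatorname{tr}(M_{R_n}\Theta)+o(\kappa).\tag{A19}$$

*A conditioning estimate.* Let $\mathcal B$ be an event prescribing a bounded number of values of $\pi$. If $\Psi$ is even and smooth, with polynomially bounded derivatives, then
$$\mathbb E\{\Psi(X)\mid\mathcal B\}=\mathbb E\Psi(X)+O(1/n).\tag{A20}$$
Indeed, imposing the prescribed values by successive transpositions produces $X^{\mathcal B}$ with the conditional law and with $\|X^{\mathcal B}-X\|\lesssim n^{-1/2}$. This proves (A20) with error $O(n^{-1/2})$, without evenness. The difference $X^{\mathcal B}-X$ is constant on the cells of a partition into events of the same kind. Since $\mathbb E\nabla\Psi(X)=0$ by symmetry, the weaker estimate applied to $\nabla\Psi$ gives $\mathbb E\langle\nabla\Psi(X),X^{\mathcal B}-X\rangle=O(1/n)$. Taylor's formula now proves (A20).

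Taking $\mathcal B=\{\pi(r)=s\}$ and $\Psi(x)=\langle x_{rs},M_{\|x\|^2}x_{rs}\rangle$ shows that the second term of (A19) is $O(1/n)$.

*The first term of (A19).* Choose a sample and two indices independently and uniformly. Transpose the two values of its permutation, call the result $X'$, and put $Y=X'-X$. The pair $(X,X')$ is exchangeable, $\|Y\|\lesssim n^{-1/2}$, and $\mathbb E(Y\mid\text{data})=-X/n$. Hence $\frac n2\mathbb E\,Y\otimes Y=\operatorname{Cov}X$. For an odd, smooth $g:\mathcal H\to\mathcal H$ with polynomially bounded derivatives,
$$\begin{aligned}\mathbb E\langle X,g(X)\rangle&=\tfrac n2\mathbb E\langle Y,g(X')-g(X)\rangle\\&=\tfrac n2\mathbb E\langle Y,\nabla g(X)Y\rangle+O(1/n)=\mathbb E\operatorname{tr}\{\Sigma\nabla g(X)\}+O(1/n).\end{aligned}$$
The second equality uses the trapezoidal rule and exchangeability, and the third uses (A20).

Take $h(x)=F(\|x\|^2)$ and $g_s(x)=\mathbb E\nabla h(\sqrt s\,x+\sqrt{1-s}\,\mathbb F_n^*)$. Gaussian integration by parts gives
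$$\mathbb EF(R_n)-\tfrac12=\int_0^1\mathbb E\big[\langle X,g_s(X)\rangle-\operatorname{tr}\{\Sigma\nabla g_s(X)\}\big]\frac{ds}{2\sqrt s}=O(1/n).$$

*The third term of (A19).* The function $v=n^{-1}\sum_rk_r^2$ converges uniformly to $\varphi^2$, and
$$\sum_r\vartheta_r^2=X_1^2+\sum_jv(u_j)(\partial_jX_1)^2+2n^{-1/2}X_1\,\partial_1X_1\,\partial_2X_1 .$$
With probability tending to one, this is at least $(\partial_1X_1)^2/16$ throughout $[\frac14,\frac34]^2$. Let $Z$ be the integral of $(\partial_1X_1)^2$ over this square. On the square,
$$\mathbb E(\partial_1X_1)^2=\frac n{n-1}\Big\{m\sum_kP_{k,m-1}(u_1)^2-1\Big\}v(u_2)\gtrsim\sqrt m,$$
while $\mathbb EZ^2\lesssim m$ by (A18). By the Paley–Zygmund inequality, $\operatorname{tr}\Theta\ge c\kappa$ with probability bounded away from zero.

By Theorem 1, this remains true when $R_n$ is also required to lie in a large compact subset of $(0,\infty)$. Lemma 3(iii) then gives $\mathbb E\operatorname{tr}(M_{R_n}\Theta)\gtrsim\kappa$. Since $\mathbb Ep_{n,H}=1-\mathbb E\hat F(R_n)$, the first claim follows. The second is the case $H=1$.

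**Part (ii).** In this range of $\alpha$, each of $\kappa$, $\sqrt n/m^2$, $m^{-3/2}$ and $m^{-3/4}n^{-1/4}$ is smaller than $1/m$ by a positive power of $n$. Errors of these orders, in the sense of $\prec$, are called negligible.

*The bias.* Write $\varphi_j=\varphi(u_j)$, so that $C=u_1u_2+\varphi_1^2\varphi_2^2$. By (A2), the term $j=1$ of (A15) equals
$$-\frac{2(m-1)}{m^2}\,\varphi_2^2\,\{\varphi_1^2\partial_{u_1}+u_1-\tfrac12\}\{K_{u_1}(z_1)-u_1\}.$$
Uniformly in $u$, it is $O(1/m)$ in $L^1(dz_1)$ and $O(m^{-1/2})$ in supremum norm. Hence $|\Sigma^*-\Sigma|\lesssim1/m$. Multiplied by $m$ and regarded as a signed measure in $z_1$, it converges weakly to
$$-2\varphi_2^2\big[\varphi_1^2(\delta_{u_1}-dz_1)+(u_1-\tfrac12)\{\mathbb I(z_1\le u_1)-u_1\}dz_1\big].$$
The conditional mean of $\psi_u^m$ given $z_1$ converges uniformly to $2\varphi_2^2\{(u_1-z_1)_++\dot C_2(u)z_1\}$ plus a constant. Pairing these two limits gives $\varphi_1^2\varphi_2^4\{u_1+(1-2u_1)\dot C_2(u)\}$, whose integral is $1/450$. There are two values of $j$, and the cross term in the variance carries a factor $2$. Therefore
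$$m\operatorname{tr}(\Sigma^*-\Sigma)\to2/225 .$$

Put $Y(x)=\operatorname{tr}\{M_x(\Sigma^*-\Sigma)\}$. Then $\int Y=\operatorname{tr}(\Sigma^*-\Sigma)$, and $|Y|\lesssim F_\wedge^{1/2}/m$ by Lemma 3. So there is a fixed smooth function $\chi$, compactly supported in $(0,\infty)$, with $\int\chi Y\ge1/(225m)$ for large $n$.

Define $g$ on $[0,1]$ by $g(F(x))=\int_0^x\chi$. Its first two derivatives are bounded, by Lemma 3. Since $|\Delta|^2\prec\kappa$, (A16) shows that, up to a negligible error, $\mathbb Eg\{\hat F(R_n)\}$ equals
$$\mathbb Eg\{F(R_n)\}-\mathbb E(\chi Y/f)(R_n)-\mathbb E\big[(\chi/f)(R_n)\operatorname{tr}\{M_{R_n}(\hat\Sigma-\Sigma^*)\}\big].\tag{A21}$$

*The last two terms of (A21).* The second expectation is $\int\chi Y+o(1/m)$ by Theorem 1. For the third, write $(\chi/f)(x)M_x=\int e^{itx}\check M_t\,dt$. By (A5), $\|\check M_t\|_V\prec(1+|t|)^{-8}$. Apply Lemma 7(i) to each $\check M_t$. By (A13), $R_n-\|L\|^2\prec n^{-1/2}$, so (A7) gives $\mathbb E(Qe^{itR_n})\prec(1+|t|)^6/n$ for admissible $Q$. The third expectation is thus negligible.

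*The first term of (A21).* Put $h(x)=g\{F(\|x\|^2)\}$. By Lemmas 4 and 6 and the Lipschitz case of Lemma 5(iii), the first term equals $\int_0^1g$, plus a bounded linear combination of the quantities $\mathbb E\langle\nabla h(L),N_j\rangle$, plus a negligible error. We show that these quantities are negligible for $j=0,1$. The case $j=2$ is the same as $j=1$.

In (A9), $|s_{u_1}|\lesssim\omega(u)$ and $n^{-1}\sum_i|s_{u_1}(\hat U_{i1})|\lesssim1/m$. The conditional variance of $\zeta_i(y)-\zeta_i(v)$ is at most $2|y-v|$, because the copula density is at most $2$. By Bernstein's inequality and a maximum over $y$, replacing $\tau(v)$ by $v$ changes $N_1(u)$ by $O_\prec\{n^{-1/4}(\omega/m)^{1/2}+n^{-1/2}\omega\}$. The integral of this bound is negligible.

After this replacement, both $N_0$ and $N_1$ have the form $n^{-1/2}\sum\nu_i$. Here $\|\nu_i\|\prec m^{-1/2}$, and $\nu_i$ is centred given the other observations. Let $\mathcal K_i(u',u)$ be the mean of $\psi_{u'}^m(U_i)\nu_i(u)$. For $N_0$ this mean is unconditional, and for $N_1$ it is conditional on $U_{i1}$ and the other observations. Put $\mathcal K=n^{-1}\sum\mathcal K_i$. Expand $\nabla h$ at $L-\ell_i$, take these means, and restore $L$. This gives
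$$\mathbb E\langle\nabla h(L),N_j\rangle=2^{-1/2}\,\mathbb E\operatorname{tr}\{\nabla^2h(L)\mathcal K\}+O_\prec\{(mn)^{-1/2}\}.$$
Now $\nabla^2h(L)=2\chi(\|L\|^2)I+4\chi'(\|L\|^2)L\otimes L$, and $\|L\|_\infty\prec1$. It therefore suffices to show that
$$|\mathcal K(u',u)|\lesssim1/n+\omega(u)/m .\tag{A22}$$

For $N_1$, we have $\mathcal K=n^{-1}\sum_is_{u_1}(\hat U_{i1})A(U_{i1})$. Here $A$ is an average, over $w$ and $v$, of the functions
$$x\mapsto\{\mathbb I(x\le w_1)-\dot C_2(w)\}\{\dot C_1(x,w_2\wedge v)-\dot C_1(x,w_2)\dot C_1(x,v)\}.$$
These are uniformly bounded and have uniformly bounded variation. As in Lemma 6, $|\sum_is(m\hat U_{i1}-k)A(U_{i1})|\lesssim1+(n/m)o_k$, with oscillations $o_k$ whose sum is bounded. With (A1), this proves (A22).

For $N_0$, we have $\mathcal K=(\tilde B-B_m)A$, where now $A(w)=\int\psi_{u'}^m\psi_w\,dC$. Since $C$ is a polynomial, $A$ is Lipschitz, and $\partial_jA$ has uniformly bounded variation in $w_j$. This remains true when $A$ is extended by clipping. Adding the centred variable $V_j/m$ at $w_j=k/m$ therefore changes the mean of $A$ by $O(o_k/m)$, again with $\sum o_k=O(1)$. Thus (A22) holds in this case too.

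Consequently $\int_0^1g-\mathbb Eg\{\hat F(R_n)\}\gtrsim1/m$. On the other hand,
$$\Big|\mathbb Eg(1-p_{n,H})-\frac1{H+1}\sum_{k=0}^Hg(k/H)\Big|\le\mathrm{TV}(g)\,\mathcal E_n,$$
and $1-p_{n,H}\to\hat F(R_n)$ almost surely as $H\to\infty$. Hence $\mathcal E_n\gtrsim1/m$. ∎
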